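# Neighbors Across Faces of Every Dimension in Strictly Convex Multi-Parametric Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimizer of a strictly convex multi-parametric quadratic program (mp-QP) is affine on each of $N$ full-dimensional critical regions. Tøndel, Johansen and Bemporad determined how the optimal active set changes across a nondegenerate facet of a region. We extend their theorem to faces of every dimension, with no constraint qualification: each face is determined by the active set of the region and one other optimal active set. If the value function is differentiable around a face of codimension $k$, the second set defines a full-dimensional region that meets the first exactly in that face, and at least $2^k$ regions contain the face. In general a region has at most $N(q+1)^r$ nonempty faces. Here $q$ is the number of constraints and $r$ is the largest dimension of a subdifferential of the value function, boundary points of the feasible set included. For rational data, all regions can be computed in time polynomial in the input length and $N(q+1)^r$. This is output-polynomial for bounded $r$, which includes MPC with degenerate input constraints and an unrestricted state. Under the exponential time hypothesis, no algorithm has an exponent sublinear in $r$.

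*Key words:* Parametric programming; Predictive control; Piecewise affine controllers; Degeneracy; Output-sensitive algorithms.

## 1 Introduction

Explicit Model Predictive Control (MPC) replaces on-line optimization by a table of affine control laws, one for each critical region of an mp-QP (Bemporad *et al.*, 2002). The table is usually built by walking from a region to its neighbors. The basis for this is Theorem 2 of (Tøndel *et al.*, 2003): across a facet, one constraint either enters the optimal active set (Type I) or leaves it (Type II). That theorem assumes the linear independence constraint qualification (LICQ) on the facet, no coincident bounding hyperplanes, and no constraint that is weakly active throughout the region.

Much of the later work concerns the failure of these assumptions. Spjøtvold *et al.* (2006) showed that a facet may border several regions, and Patrinos and Sarimveis (2010) used graphical derivatives to compute all of them. Combinatorial methods search a graph of active sets instead (Oberdieck *et al.*, 2017; Ahmadi-Moshkenani *et al.*, 2018). Arnström and Axehill (2024) proved that such a graph stays connected under degeneracy if lower-dimensional regions are admitted. The closest complexity result is that of Columbano *et al.* (2008), whose algorithm is output-sensitive for nondegenerate problems. For degenerate problems its cost is measured by the regions of a lexicographically perturbed problem, which can be far more numerous. To our knowledge, none of these works bounds the number of faces of a degenerate region, or the running time on degenerate problems, polynomially in the number $N$ of affine laws of the optimizer.

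This paper obtains such bounds, for strictly convex problems whose feasible parameter set has interior, from a stronger form of the neighbor theorem.

1. Every face of a full-dimensional region is described by Type I and Type II changes that lead to a single other optimal active set (Theorem 1). Where the value function is differentiable around the face, a condition weaker than LICQ, this set defines an *opposite* full-dimensional region.
2. A region has at most $N(q+1)^r$ nonempty faces, where $r$ is the largest dimension of a subdifferential of the value function (Theorem 2). For $r=0$ the bound is $N$, and it is attained.
3. For rational data, the regions can be computed in time polynomial in the input length and $N(q+1)^r$ (Theorem 3). Even for $r=0$, a method that covers the parameter space with linearly independent active sets cannot achieve this (Example 2).
4. For unbounded $r$ there is no output-polynomial algorithm unless P = NP. Under the exponential time hypothesis (ETH), the exponent cannot be sublinear in $r$ (Theorem 4).

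The model for Theorem 1 is a hyperplane arrangement, in which each face is the intersection of two opposite cells and faces can be counted in terms of cells (cf. Fukuda *et al.*, 1991). Critical regions have no such symmetry. We replace it by a monotonicity argument that uses the proximal map of Moreau (1965), the normal manifold of Robinson (1992) and the partial inverse of Spingarn (1983).

## 2 From Linear MPC to the Parametric Problem

After the predicted states are eliminated, a linear MPC problem with a strictly convex quadratic cost reads

$$\min_v\ \tfrac12 v^THv+(Fx+b)^Tv\quad\text{s.t.}\quad Gv\le W_0+S_0x, \tag{1}$$

with $H\succ0$, parameter $x\in\mathbb R^n$ and $q$ constraints. The substitution $z=v+H^{-1}(Fx+b)$ preserves active sets and gives

$$V(x)=\min_z\ \{\tfrac12z^THz\ :\ Gz\le W+Sx\}, \tag{2}$$

where $W=W_0+GH^{-1}b$ and $S=S_0+GH^{-1}F$. Bounds on $x$, if present, are included as constraints with a zero row in $G$. Let $X$ be the set of feasible parameters, and put $V=+\infty$ outside $X$. **Our only standing assumptions are that $H\succ0$ and that $X$ has nonempty interior.**

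The number

$$\rho=\operatorname{rank}[G\ \ S]-\operatorname{rank}G=\operatorname{rank}[G\ \ S_0]-\operatorname{rank}G \tag{3}$$

will turn out to bound $r$. Suppose that no bounds are placed on $x$.

- If only the inputs are constrained, then $S_0=0$ and $\rho=0$.
- A state constraint softened by its own free, quadratically penalized slack variable leaves $\rho$ unchanged, since the slack absorbs the corresponding row of $S_0$.
- Constraints on input increments involve the parameter only through the previous input. Adding them gives $\rho\le n_u$, the number of inputs, for every horizon and state dimension.

## 3 Background on Critical Regions

Superscripts select rows, and $s(z,x)=W+Sx-Gz$ is the slack. The unique optimizer $z^*(x)$ is characterized by the Karush-Kuhn-Tucker (KKT) conditions

$$Hz+G^T\lambda=0,\qquad \lambda\ge0,\qquad s(z,x)\ge0,\qquad \lambda^Ts(z,x)=0. \tag{4}$$

The multiplier $\lambda$ need not be unique.

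**Definition 1** *Let $A^*(x)=\{i: s^i(z^*(x),x)=0\}$. Any set of this form is an **optimal active set**. For such a set $A$, let $\mathcal K_A$ be the polyhedron of solutions $(x,z,\lambda)$ of (4) with $s^A=0$ and $\lambda^i=0$ for $i\notin A$. Its projection on $x$ is the **critical region** $CR_A$. The number of optimal active sets with $\dim CR_A=n$ is denoted by $N$.*

LICQ holds at $x$ if $G^{A^*(x)}$ has full row rank. When $G^A$ has full row rank, $CR_A$ is described by $q$ inequalities: the multipliers in $A$ and the slacks outside $A$ are affine in $x$ and must be nonnegative. Otherwise $CR_A$ may have many more than $q$ facets.

**Definition 2** *For $x\in X$, the **kink dimension** $r(x)$ is the least integer such that $\dim\partial V(x')\le r(x)$ for all $x'\in X$ in some neighborhood of $x$. We put $r=\max_{x\in X}r(x)$.*

Thus $r(x)=0$ exactly when $V$ is finite and differentiable in a neighborhood of $x$ (Rockafellar, 1970, Theorem 25.1). The next two lemmas are standard. The second is a form of the known formula for the directional derivative of the optimizer (Haraux, 1977; Ralph and Dempe, 1995).

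**Lemma 1**

*(a) For an optimal active set $A$, the optimizer is affine on $CR_A$, and $A^*(x)=A$ on the relative interior of $CR_A$. The $N$ full-dimensional regions cover $X$, have disjoint interiors and carry distinct affine laws.*

*(b) $\partial V(x)=\{-S^T\lambda:\lambda\text{ is a multiplier at }x\}$. With $A=A^*(x)$,*

$$r(x)\le\operatorname{rank}[G^A\ \ S^A]-\operatorname{rank}G^A\le\rho .$$

*In particular, LICQ at $x$ implies $r(x)=0$.*

**Proof:** (a) The graph of $z^*$ over $CR_A$ is a projection of $\mathcal K_A$. It is therefore convex, so $z^*$ is affine there. A slack outside $A$ is nonnegative and affine on $CR_A$ and is positive somewhere, hence positive on the relative interior. Finitely many closed regions cover $X$, so $z^*$ is continuous and the full-dimensional regions suffice to cover $X$. The law of a full-dimensional region determines $A$ as the set of slacks that vanish identically.

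(b) We have $p\in\partial V(x)$ if and only if $(z^*(x),x)$ minimizes $\frac12z^THz-p^Tx'$ subject to $s(z,x')\ge0$. The KKT conditions of this problem are (4) together with $p=-S^T\lambda$.

Active sets near $x$ are subsets of $A$. Hence two multipliers at a nearby point differ by an element of $\{\mu:G^T\mu=0,\ \operatorname{supp}\mu\subseteq A\}$. The image of this space under $S^T$ has dimension $\operatorname{rank}[G^A\ S^A]-\operatorname{rank}G^A$, and it can only grow when $A$ is enlarged. □

**Lemma 2** *Let $V$ be differentiable at $x_0$, let $\lambda_0$ be any multiplier at $x_0$, and let $d\in\mathbb R^n$. Let $\bar u$ solve*

$$\min_u\ \tfrac12u^THu\quad\text{s.t.}\quad G^iu\le S^id\ \ (i\in A^*(x_0)),\quad\text{with equality if }\lambda_0^i>0. \tag{5}$$

*Then $A^*(x_0+td)=\{i\in A^*(x_0):G^i\bar u=S^id\}$ for all small $t>0$.*

**Proof:** For small $t\ge0$ we can write $z^*(x_0+td)=z_0+tu^*$, and $u^*$ satisfies the inequalities in (5). Differentiability gives $z_0^THu^*=-\lambda_0^TSd$. By (4) this says $\lambda_0^T(Gu^*-Sd)=0$, so $u^*$ satisfies the equalities too.

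For any $u$ feasible in (5) and small $t$, the point $z_0+tu$ is feasible at $x_0+td$, with cost $V(x_0)-t\lambda_0^TSd+\frac12t^2u^THu$. Hence $u^*=\bar u$. □

To treat kinks of $V$ and the boundary of $X$ together, we let $x$ become a decision variable. For $y\in\mathbb R^n$, consider the **lifted problem**

$$\min_{z,x}\ \tfrac12z^THz+\tfrac12|x-y|^2\quad\text{s.t.}\quad s(z,x)\ge0, \tag{6}$$

and denote its solution by $w(y)=(z(y),x(y))$. Its KKT conditions are (4) together with $y=x-S^T\lambda$. Hence $z(y)=z^*(x(y))$, and

$$x(y)=x\iff y\in x+\partial V(x). \tag{7}$$

In the variables $(z,x-y)$, problem (6) has the form (2) with parameter $y$ and constraint matrices $[G\ \ {-S}]$ and $S$. It is feasible for all $y$, and its kink dimension is zero by Lemma 1(b). It has the same optimal active sets as (2), and its critical regions are

$$D_A=\{x-S^T\lambda:(x,z,\lambda)\in\mathcal K_A\}.$$

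The map $w$ is affine on $D_A$, and $x(D_A)=CR_A$.

**Definition 3** *An optimal active set $A$ is **essential** if $\dim D_A=n$. The collection of essential sets is denoted by $\mathcal E$.*

By Lemma 1(a), the sets $D_A$ with $A\in\mathcal E$ cover $\mathbb R^n$ and have disjoint interiors.

Give the space of pairs $(z,x)$ the inner product $\langle(z,x),(z',x')\rangle=z^THz'+x^Tx'$, with norm $\|\cdot\|$, and put $Ey=(0,y)$. Then $w(y)$ is the projection of $Ey$ onto the polyhedron $\{s\ge0\}$. Write $\nu(y)=Ey-w(y)$. For every multiplier $\lambda$ of (6) at $y$,

$$\langle\nu(y),(z',x')\rangle=\lambda^T(Gz'-Sx')\quad\text{for all }(z',x'). \tag{8}$$

For each optimal active set $A$, fix a feasible point $w_A$ at which exactly the constraints in $A$ are active. By (8) and complementarity, $\langle\nu(y),w(y)-w_A\rangle=\lambda^Ts(w_A)$. This number is nonnegative, and it is zero if and only if $\lambda$ vanishes outside $A$. Therefore

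$$y\in D_A\iff s^A(w(y))=0\ \text{ and }\ \langle\nu(y),w(y)-w_A\rangle=0, \tag{9}$$

and in that case *every* multiplier of (6) at $y$ vanishes outside $A$.

Part (a) of the next lemma is the face-to-face property of the normal manifold (Robinson, 1992), restricted to a subspace.

**Lemma 3** *Let $A$ and $B$ be optimal active sets.*

*(a) $D_A\cap D_B=\{x-S^T\lambda:(x,z,\lambda)\in\mathcal K_A\cap\mathcal K_B\}$, and this set is a possibly empty face of both $D_A$ and $D_B$.*

*(b) If $\dim CR_A=n$, then $A\in\mathcal E$ and $x(\cdot)$ is an affine bijection from $D_A$ onto $CR_A$.*

*(c) If $B\in\mathcal E$, then $\dim CR_B\ge n-r(x_0)$ for every $x_0\in CR_B$.*

**Proof:** (a) The formula follows from the remark after (9). On $D_A$ we have $\langle\nu(y),w(y)-w_B\rangle=\langle\nu(y),w_A-w_B\rangle$, which is affine in $y$ and nonnegative. The slacks $s^i(w(y))$, $i\in B$, are also affine and nonnegative on $D_A$. By (9), $D_A\cap D_B$ is the subset of $D_A$ on which all these functions vanish, so it is a face of $D_A$. The same argument applies to $D_B$.

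(b) The map $x(\cdot)$ is affine on $D_A\subseteq\mathbb R^n$ and has an $n$-dimensional image.

(c) The map $x(\cdot)$ sends the interior of $D_B$ onto the relative interior of $CR_B$. Over a point $x$ of that relative interior, the fiber in $D_B$ thus has dimension $n-\dim CR_B$. By (7) the fiber lies in $x+\partial V(x)$. Such points $x$ occur arbitrarily close to $x_0$. □

## 4 Characterization of the Faces

Throughout, faces are nonempty, and a polyhedron counts as a face of itself.

We first construct a monotone map whose zero set is one prescribed region. The construction is the resolvent of a partial inverse (Spingarn, 1983), taken with respect to the null space of the active constraints.

**Lemma 4** *For each $A\in\mathcal E$ there is a continuous map $T:\mathbb R^n\to\mathbb R^n$ that is affine on every $D_B$, satisfies $(y-y')^T(T(y)-T(y'))\ge0$ for all $y,y'$, and has $T^{-1}(0)=D_A$.*

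**Proof:** Let $P$ be the orthogonal projector onto $U=\{(z,x):G^Az=S^Ax\}$. Define

$$R(y)=(I-P)(w(y)-w_A)+P\nu(y),$$

and let $T(y)$ be the $x$-component of $R(y)$. Both maps are continuous, and affine on every $D_B$.

The two terms of $R$ are orthogonal. Hence $R(y)=0$ if and only if $s^A(w(y))=0$ and $\nu(y)\perp U$. These conditions hold on $D_A$ by (8). Conversely, they imply $y\in D_A$ by (9), because $w(y)-w_A\in U$. So $R^{-1}(0)=D_A$.

Let $\Delta$ denote the difference between values at $y$ and $y'$. We have $\Delta w+\Delta\nu=E\Delta y$, and $\langle\Delta w,\Delta\nu\rangle\ge0$ since $w$ is a projection onto a convex set. Moreover,

$$\Delta R=(I-P)\Delta w+P\Delta\nu,\qquad E\Delta y-\Delta R=P\Delta w+(I-P)\Delta\nu .$$

The inner product of these two vectors equals $\langle\Delta w,\Delta\nu\rangle$. Therefore

$$\Delta y^T\Delta T=\langle E\Delta y,\Delta R\rangle\ge\|\Delta R\|^2 .$$

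This proves monotonicity. Taking $y'\in D_A$ shows that $T(y)=0$ implies $R(y)=0$. The converse is clear. □

**Lemma 5** *Let $A\in\mathcal E$ and let $\Psi$ be a face of $D_A$. Then $D_A\cap D_B=\Psi$ for some $B\in\mathcal E$.*

**Proof:** Let $y_0$ be a relative interior point of $\Psi$ and let $k=n-\dim\Psi$. The normal cone $\mathcal N$ of $D_A$ at $y_0$ has dimension $k$.

Let $\mathcal B=\{B\in\mathcal E:y_0\in D_B\}$. The corresponding regions cover a neighborhood of $y_0$. On each of them the map of Lemma 4 has the form $T(y)=J_B(y-y_0)$ for a matrix $J_B$. We claim that

$$\mathcal N\subseteq\bigcup_{B\in\mathcal B}\operatorname{range}J_B. \tag{10}$$

Fix $g\in\mathcal N$ and $\varepsilon>0$. A continuous, strongly monotone map of $\mathbb R^n$ is surjective (Minty, 1962). Applying this to $e\mapsto T(y_0+e)+\varepsilon e$ gives a vector $e_\varepsilon$ with

$$T(y_0+e_\varepsilon)=\varepsilon(g-e_\varepsilon).$$

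Monotonicity and $T(y_0)=0$ give $|e_\varepsilon|^2\le g^Te_\varepsilon$. In particular $e_\varepsilon$ is bounded.

Any limit point $e$ as $\varepsilon\to0$ satisfies $T(y_0+e)=0$. Hence $y_0+e\in D_A$, so $g^Te\le0$, and then $|e|^2\le g^Te$ forces $e=0$. Thus $e_\varepsilon\to0$.

For small $\varepsilon$, the point $y_0+e_\varepsilon$ therefore lies in some $D_B$ with $B\in\mathcal B$, and $g-e_\varepsilon=J_Be_\varepsilon/\varepsilon$. A finite union of subspaces is closed, so (10) follows.

A convex set covered by finitely many subspaces lies in one of them. Hence $\operatorname{rank}J_B\ge k$ for some $B\in\mathcal B$. Since $T$ vanishes on $D_A$,

$$D_A\cap D_B\subseteq y_0+\ker J_B ,$$

so this intersection has dimension at most $n-k$. By Lemma 3(a) it is a face of $D_A$. It contains $y_0$, and hence all of $\Psi$. It must therefore equal $\Psi$. □

We can now state the main result.

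**Theorem 1** *Let $CR_A$ be a full-dimensional critical region of (2), let $\Phi$ be a face of codimension $k$, and let $x_0$ be a relative interior point of $\Phi$. There is an optimal active set $B$ with the following properties.*

*(i) $\Phi$ consists exactly of those $x\in CR_A$ at which*

- ***Type I:** all constraints in $B\setminus A$ are active, and*
- ***Type II:** some multiplier supported in $A$ vanishes on $A\setminus B$.*

*(ii) $\Phi\subseteq CR_B$ and $\dim CR_B\ge n-r(x_0)$.*

*If $V$ is differentiable in a neighborhood of $x_0$, in particular if LICQ holds at $x_0$, then in addition:*

*(iii) $CR_B$ is full-dimensional and $CR_A\cap CR_B=\Phi$.*

*(iv) At least $2^k$ full-dimensional regions contain $x_0$, and $\Phi$ is a face of each of them.*

*(v) If $k=1$, then $CR_A$ and $CR_B$ are the only full-dimensional regions containing $x_0$, and $B$ is given by Lemma 2 for any direction $d$ pointing strictly out of $CR_A$.*

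**Proof:** By Lemma 3(b), $\Phi=x(\Psi)$ for a face $\Psi$ of $D_A$ of codimension $k$. Choose $B\in\mathcal E$ as in Lemma 5. By Lemma 3(a), $\Phi$ is the projection of $\mathcal K_A\cap\mathcal K_B$ on $x$. This is (i), and it shows that $\Phi\subseteq CR_B$. Lemma 3(c) completes (ii).

Now let $r(x_0)=0$. Then $CR_B$ is full-dimensional by (ii). By (7), each $x$ near $x_0$ has exactly one preimage under $x(\cdot)$. If such an $x$ belongs to $CR_A\cap CR_B$, its preimage belongs to $D_A\cap D_B=\Psi$, so $x\in\Phi$. The convex set $CR_A\cap CR_B$ thus agrees with $\Phi$ near $x_0$, and so lies in the affine hull of $\Phi$. That hull meets $CR_A$ in $\Phi$, which proves (iii).

For (iv), the preimage $y_0$ of $x_0$ is a relative interior point of $\Psi$. If a full-dimensional region $CR_C$ contains $x_0$, then $y_0\in D_C$. The common face $D_A\cap D_C$ then contains $\Psi$, so $\Psi$ is a face of $D_C$. By Lemma 3(b), $\Phi$ is a face of $CR_C$.

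The faces of $D_A$ containing $\Psi$ correspond to the faces of the normal cone at $y_0$. This cone is pointed and $k$-dimensional, so there are at least $2^k$ of them. Lemma 5 assigns distinct essential sets to these faces. The critical region of each such set contains $x_0$, and is full-dimensional by Lemma 3(c).

For (v), statement (iv) shows that each full-dimensional region containing $x_0$ agrees near $x_0$ with one of the two half-spaces bounded by the hyperplane of $\Phi$. Interiors are disjoint, so there are exactly two such regions. Thus $x_0+td$ is interior to $CR_B$ for small $t>0$, and Lemmas 1(a) and 2 apply. □

Under LICQ the active sets can be located more precisely. Let $\triangle$ denote symmetric difference.

**Corollary 1** *In Theorem 1, let LICQ hold at $x_0$. Let $\mathcal I$ consist of the indices in $A$ whose multipliers vanish on $\Phi$ and the indices outside $A$ whose slacks vanish on $\Phi$. Every full-dimensional region containing $\Phi$ has active set $A\triangle\mathcal J$ for some $\mathcal J\subseteq\mathcal I$. If $|\mathcal I|=k$, then all $2^k$ of these sets occur, and $B=A\triangle\mathcal I$.*

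**Proof:** The multiplier $\lambda_0$ at $x_0$ is unique. If $x_0\in CR_C$, then $\operatorname{supp}\lambda_0\subseteq C\subseteq A^*(x_0)$, which gives $A\triangle C\subseteq\mathcal I$.

If $|\mathcal I|=k$, then (iv) forces every subset to occur. In this case $CR_A$ is described near $x_0$ by $k$ inequalities with independent gradients. All of them must be made tight to obtain $\Phi$, so (i) gives $A\triangle B=\mathcal I$. □

The case $k=|\mathcal I|=1$ is Theorem 2 of (Tøndel *et al.*, 2003), except that the existence of a neighbor sharing the whole facet is now a conclusion.

**Example 1.** For $n\ge2$, minimize $\frac12z^2$ subject to $z\ge x_i$, $i=1,\dots,n$. The optimizer is $\max(0,x_1,\dots,x_n)$, so $N=n+1$, and $r(0)=n-1$.

The origin is a vertex of $CR_\emptyset=\{x\le0\}$, and (i) forces $B=\{1,\dots,n\}$. The region $CR_B$ is a ray, so the dimension bound in (ii) is attained. Here $V$ is differentiable at the origin, yet fewer than $2^n$ full-dimensional regions meet there. Differentiability at $x_0$ alone is therefore not enough for (iii) or (iv). □

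## 5 Degeneracy and the Number of Faces

Lemma 5 assigns a different essential set to each face of a region. Counting the essential sets therefore limits how complicated a degenerate region can be.

**Theorem 2** *The number of essential sets satisfies*

$$|\mathcal E|\le N\sum_{j=0}^r\binom qj\le N(q+1)^r .$$

*Each $D_A$ with $A\in\mathcal E$, and each full-dimensional critical region of (2), has at most $|\mathcal E|$ faces. In particular, if $V$ is differentiable on $\mathbb R^n$, then no full-dimensional region has more than $N$ faces, and $N\ge2^n$ as soon as one of them has a vertex.*

**Proof:** Let $B\in\mathcal E$. The full-dimensional regions cover $X$, so one of them, say $CR_A$, meets the relative interior of $CR_B$ in a set $Y$ of dimension $\dim CR_B$. By Lemma 3(c), $\dim Y\ge n-r$.

Let $\sigma^i(x)$ be the $i$-th slack under the affine law of $CR_A$, extended to $\mathbb R^n$. The affine space

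$$\Lambda=\{x:\sigma^i(x)=0\text{ for all }i\in B\}$$

contains $Y$. It is therefore defined by a subset $\mathcal J\subseteq B$ of at most $r$ of these equations.

At points of $Y$ exactly the constraints in $B$ are active. Hence $B=\{i:\sigma^i\equiv0\text{ on }\Lambda\}$, and the pair $(A,\mathcal J)$ determines $B$. This proves the bound on $|\mathcal E|$.

The face counts follow from Lemmas 5 and 3(b), and the last claim from Theorem 1(iv). □

**Example 1 (cont'd).** The region $CR_\emptyset$ has $2^n$ faces, while $N=n+1$ and $q=n$. No bound polynomial in $N$ and $q$ can hold independently of $r$. □

**Example 2.** For $v,x\in\mathbb R^{d+1}$, minimize $\frac12|v-x|^2$ subject to $(1,\epsilon^T)v\le0$ for all $\epsilon\in\{-1,1\}^d$. Here $q=2^d$ and $r=0$.

The full-dimensional regions correspond to the faces of the feasible cone, whose polar is the cone over the cube $[-1,1]^d$. Hence $N=3^d+1$. The region on which $v^*=0$ is this polar cone. It has exactly $N$ faces, so Theorem 2 is tight. Crossing one of its facets removes $2^{d-1}$ constraints from the active set at once.

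Suppose now that the parameter space is covered by regions of linearly independent active sets, as in (Columbano *et al.*, 2008) and (Arnström and Axehill, 2024). The corresponding simplices, with vertices in $\{-1,1\}^d$, must cover the cube. By the classical Hadamard estimate, each has volume at most $(d+1)^{(d+1)/2}/d!$. The cover therefore has at least

$$\frac{2^d\,d!}{(d+1)^{(d+1)/2}}=N^{\Omega(\log\log N)}$$

members. The input length is polynomial in $N$. So no such method is polynomial in the input length and $N$, whatever rule it uses to break ties. □

## 6 Off-Line Algorithm

Let the data be rational, with encoding length $L$. We use the fact that linear programs (LPs) and convex QPs can be solved exactly in polynomial time (Schrijver, 1986; Kozlov *et al.*, 1979).

The difficulty under degeneracy is that a region is given only as a projection. Theorem 2 lets us use a projection method whose cost depends on the number of *all* faces. Bounds of this kind are known for convex hulls (Swart, 1985) and for face enumeration (Fukuda *et al.*, 1997). We prove the version that we need.

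**Lemma 6** *Let $D\subseteq\mathbb R^n$ be a full-dimensional polyhedron with $f$ faces, given as a rational linear image of a rational polyhedron. The facets of $D$ can be listed in time polynomial in $f$ and the length of this description.*

**Proof:** Compute an interior point $c$ of $D$ by linear programming. The polar

$$D^\circ=\{a:a^T(y-c)\le1\text{ for all }y\in D\}$$

is a polytope whose nonzero vertices give the facets of $D$. By LP duality it is the projection of an explicit polyhedron of polynomial size.

Given $\bar y\notin D$, maximize $a^T(\bar y-c),a_1,\dots,a_n$ lexicographically over $D^\circ$. The result is a vertex, and it gives a facet inequality violated by $\bar y$. The length of a vertex is polynomially bounded, independently of $\bar y$.

Let $D'\supseteq D$ be defined by the facets found so far, with $D'=\mathbb R^n$ initially. It suffices to find a point of $D'\setminus D$, or to verify that $D'=D$, in time polynomial in $f$ and the input. At most $f$ such rounds are needed.

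Search the faces of $D'$, starting from $D'$ and making one more inequality tight at a time. Identify faces by their sets of tight inequalities. For each new face, compute a relative interior point and test by an LP whether it lies in $D$. Stop the search at the first failure.

Two points in the relative interior of the same face of $D$ make the same inequalities of $D'$ tight. Hence at most $f$ tests succeed.

If no test fails, all faces of $D'$ have been listed. They yield generators of $D'$:

- the tested points of the minimal faces, which lie in $D$;
- the directions of the unbounded edges, taken modulo the lineality space;
- a basis of the lineality space, with both signs.

For each direction $d$, solve $\max\{t:c+td\in D\}$. A finite value $t$ gives the point $c+(t+1)d\in D'\setminus D$. If all values are infinite, then $D'=D$. □

The algorithm explores the lifted partition, in which each facet has exactly one neighbor.

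**Algorithm 1**

1. Find an essential set $A_0$, and place it in a queue.
2. While the queue is not empty, remove a set $A$ and do the following.
   1. Compute the affine law of $w$ on $D_A$, which is the projection of $Ey$ onto $\{s^A=0\}$.
   2. List the facets of $D_A$ by Lemma 6.
   3. If the law of $x(\cdot)$ is invertible, output $A$, the resulting law of $z^*$, and the images of the facets under $x(\cdot)$.
   4. For each facet, apply Lemma 2 to problem (6), with a relative interior point of the facet and its outward normal. Add the resulting active set to the queue if it has not been seen before.

**Theorem 3** *For rational data, Algorithm 1 outputs each full-dimensional critical region of (2) exactly once, with its active set, its affine law and a minimal representation. It runs in time polynomial in $L$ and $N(q+1)^r$.*

**Proof:** Each $D_A$ is a linear image of a polyhedron whose description has length polynomial in $L$. Its facets therefore have integer equations with coefficients of absolute value at most $2^{p(L)}$, for a fixed polynomial $p$ (Schrijver, 1986, Section 10.2).

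Let $\tau=2^{p(L)}+1$. By Cauchy's bound on the roots of a polynomial, $y=(\tau,\tau^2,\dots,\tau^n)$ lies on no facet hyperplane of any full-dimensional $D_A$. It is thus interior to one of them, and solving (6) at $y$ gives $A_0$.

Problem (6) has kink dimension zero. By Theorem 1(v) applied to (6), step 2.4 returns the unique neighbor across each facet. Any two full-dimensional regions of (6) are joined by a segment that avoids all faces of codimension at least two. Hence the search visits all of $\mathcal E$, and nothing else.

For $A\in\mathcal E$, the law of $x(\cdot)$ is invertible exactly when $\dim CR_A=n$. Together with Lemma 3(b), this shows that the output is correct and complete.

By Theorem 2, each visited $D_A$ has at most $|\mathcal E|$ faces. By Lemma 6, each visit takes time polynomial in $L$ and $|\mathcal E|$. All data for a visit are computed from the index set and the input, so number lengths do not accumulate. Finally, $|\mathcal E|\le N(q+1)^r$. □

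**Corollary 2** *For every fixed bound on the number $\rho$ in (3), the explicit solution of a rational problem (2) can be computed in time polynomial in $L$ and $N$. When $x$ is not restricted to a prescribed set, this covers MPC with arbitrary polyhedral input constraints and with state constraints softened as in Section 2. If the number of inputs is fixed, it also covers constraints on input increments.*

**Proof:** We have $r\le\rho$ by Lemma 1(b). □

The restriction on $x$ matters. At a vertex of $X$ the subdifferential has dimension $n$, so a bounded $X$ has $r=n$. In that case Theorem 1(iii)–(v) still apply wherever $V$ is locally differentiable, but the time bound is exponential in $n$.

The next theorem shows that a dependence on $r$ is unavoidable. The underlying obstacle is polyhedral containment (Freund and Orlin, 1985), and the encoding of graph vertices by points on a convex curve is a familiar device (cf. Knauer *et al.*, 2015). We use the result of Chen *et al.* (2006) that, under ETH, the existence of a $k$-clique in a graph with $m$ vertices cannot be decided in time $h(k)m^{o(k)}$ for any computable $h$.

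**Theorem 4** *Consider algorithms that list the optimal active sets of the full-dimensional regions of rational problems (2).*

*(a) Unless P = NP, none runs in time polynomial in $L+N$.*

*(b) Unless ETH fails, none runs in time $h(r)(L+N)^{\gamma(r)}$, where $h$ and $\gamma$ are computable and nondecreasing and $\gamma(r)=o(r)$.*

*Both statements hold even for problems with $X=\mathbb R^n$. Moreover:*

*(c) Deciding whether $N=1$ is coNP-hard, even for problems (1) in which each constraint involves only $v$ or only $x$.*

**Proof:** Take a graph on $\{1,\dots,m\}$ and an integer $k\ge2$. The parameter consists of $k$ blocks $x_j\in\mathbb R^2$, so $r\le n=2k$. Put

$$\ell_i(\alpha,\beta)=1-i^2+2i\alpha-\beta ,$$

so that $\ell_i(i',i'^2)=1-(i-i')^2$. Let $\psi(x)$ be the maximum of the following affine functions:

- the constant $0$;
- $\ell_i(x_j)-1$, for all $i$ and $j$;
- $\ell_i(x_j)+\ell_{i'}(x_{j'})-1$, for $j\ne j'$ and $i,i'$ equal or nonadjacent.

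In the variables $v_{ji}$, $t$ and $\sigma$, minimize

$$\tfrac12|v|^2+\tfrac12t^2+kt\sigma+\tfrac12(k^2+1)\sigma^2+(k-\tfrac12)t-\sum_{j,i}v_{ji}\,\ell_i(x_j)$$

subject to $v\ge0$, $\sum_iv_{ji}\le t$ for each $j$, and $\sigma\ge\psi(x)$. The last condition is written as one inequality for each affine function. This problem has the form (1), has polynomial size, is strictly convex, and is feasible for every $x$.

Feasibility implies $t\ge0$ and $\sigma\ge0$, so the cost is increasing in $\sigma$. Hence $\sigma^*=\psi(x)$. The remaining problem in $(v,t)$ is a projection onto a cone. Its solution is zero if and only if the linear part of the cost is nonnegative on that cone, that is,

$$\varphi(x):=\sum_{j=1}^k\max\{0,\max_i\ell_i(x_j)\}\le k-\tfrac12+k\psi(x). \tag{11}$$

Otherwise $t^*>0$.

Suppose there is no $k$-clique. Each term of $\varphi$ is at most $1+\psi$. Either some term is zero, or two of the maximizing indices are equal or nonadjacent. In the second case the corresponding two terms sum to at most $1+\psi$. In both cases $\varphi\le(k-1)(1+\psi)$, so (11) holds for all $x$. The optimizer is then $(0,0,\psi(x))$, and $N\le q$.

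Suppose $i_1,\dots,i_k$ is a clique. At $x_j=(i_j,i_j^2)$ we have $\psi=0$ and $\varphi=k$, so (11) fails. Thus $t^*$ is not identically zero on some full-dimensional region.

Now run a listing algorithm for the number of steps that its time bound allows when $N=q$ and $r=2k$. There is no $k$-clique exactly when the algorithm halts and $t^*\equiv0$ on all listed regions. The latter condition can be read from the active sets: it says that all constraints on $(v,t)$ are active. This proves (a) and (b).

For (c), replace $\sigma$ by $0$, so that $X=\{\psi=0\}$. When the second coordinates of all blocks are large, $x$ is interior to $X$ and $\varphi=0$. Without a clique the optimizer vanishes on $X$, so $N=1$. With a clique, $t^*$ vanishes on an open set but not on all of $X$, so $N\ge2$. □

Theorem 3 gives the time bound $(L+N)^{O(r+1)}$. By Theorem 4(b), this linear dependence of the exponent on $r$ cannot be made sublinear under ETH.

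## 7 Conclusions

For strictly convex mp-QPs, the Type I and Type II description of a facet extends to all faces of a full-dimensional critical region, without nondegeneracy assumptions. Where the value function is locally differentiable, each face has an opposite full-dimensional region. This ties the complexity of one region to the number of regions, and it gives an output-polynomial algorithm whenever the kink dimension is bounded. The results concern exact arithmetic and worst-case complexity. We have not implemented the algorithm and make no claim about its speed relative to existing solvers.
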